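# Four Objectives Can Be Easier Than Two: Crossover on OneJumpZeroJump

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crossover is known to be essential on many-objective problems that were designed for it. We show that on a standard benchmark, the number of objectives can itself decide how powerful crossover is. We analyze GSEMO and NSGA-III with uniform crossover on $m$-OneJumpZeroJump with gap size $k$. The even number $m$ of objectives and the crossover probability are constant, and NSGA-III uses enough reference points and a sufficiently large population of size $\Theta(n^{m/2})$. No diversity mechanism is added.

For $m\ge4$ and $2\le k\le n/(2m)$, both algorithms cover the Pareto front in expected $2^{O(k)}n^m$ evaluations. For $m/2\le k=O(\sqrt{n/\log n})$ the bound is $O(4^kn^m)$, and this is tight for GSEMO. Without crossover, both algorithms need $\Omega(n^{k+m/2})$ evaluations for $k\le n^{0.9}$. For $m=2$, both need $n^{\Omega(k)}$ evaluations even with crossover if $2\log n\le k\le n^{1/200}$. For a suitable logarithmic gap size, they thus solve two copies of the bi-objective problem in polynomial time, but need superpolynomial time for a single copy.

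**Keywords:** evolutionary computation, runtime analysis, recombination, many-objective optimization, population diversity

## 1 Introduction

Evolutionary multi-objective algorithms (EMOAs) maintain a population of trade-offs between conflicting objectives. In practice they usually create new solutions by both crossover and mutation, whereas most runtime analyses consider mutation alone. This holds for GSEMO (Giel, 2003), the standard algorithm in theory, and for NSGA-III (Deb and Jain, 2014), a standard choice for four or more objectives. The difficulty is that the effect of crossover depends on how different the parents are as bit strings, while selection only looks at their fitness vectors.

Opris (2024) constructed many-objective royal road functions on which crossover gives both algorithms an exponential speedup. These functions are tailored to the operator. Their advantage for crossover is already present for two objectives (Dang et al., 2024), and the proven gap shrinks as the number of objectives grows. Two questions remain. How much can crossover achieve on a many-objective problem that was not built for it? And do the additional objectives play a role of their own? Opris (2024) names the benchmark $m$-OneJumpZeroJump ($m$-OJZJ$_k$) of Zheng and Doerr (2024) as the next test case, and expects a speedup by a factor of order $n$.

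**Our contribution:** We answer both questions for this benchmark, in which mutation needs about $n^k$ attempts to cross a fitness valley of width $k$. Table 1 lists the results and their assumptions.

For $m\ge4$, crossover removes $k$ from the exponent of $n$. The expected runtime is $2^{O(k)}n^m$ for all $k\le n/(2m)$. It is $O((4+o(1))^kn^m)$ for $k=o(n)$, and $O(4^kn^m)$ for $k=O(\sqrt{n/\log n})$. In the last range, our lower bounds give a speedup of $\Omega((n/4)^k/n^{m/2})$ over mutation alone.

For $m=2$, crossover does not have this effect in the stated ranges of $k$. For example, let $k=\lceil2\log n\rceil$. With crossover, both algorithms solve $4$-OJZJ$_k$ in expected $O(n^8)$ evaluations. They need $n^{\Omega(\log n)}$ evaluations if crossover is switched off, and also if the problem is replaced by $2$-OJZJ$_k$. Yet $4$-OJZJ$_k$ consists of two independent copies of $2$-OJZJ$_k$, and solving it solves both.

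*Table 1: Expected number of evaluations to cover the Pareto front of $m$-OJZJ$_k$, $k\ge2$. The even number $m$ and the crossover probability $p_c<1$ are constant, and so is $C$. NSGA-III uses a population size $(2n/m+1)^{m/2}\le\mu=O(n^{m/2})$ and the reference points from Section 2.*

| algorithm | $m$ | crossover | runtime bound | gap size |
|---|---|---|---|---|
| both | $\ge4$ | uniform | $O(4^k(n/k)^{Ck^2/n}n^m)$ (Theorem 10) | $k\le n/(2m)$ |
| GSEMO | $\ge4$ | uniform | $\Omega(4^kn^m)$ (Theorem 15) | $m/2\le k=o(n)$ |
| GSEMO | $\ge4$ | none | $\Omega(n^{k+m/2})$ (Theorem 15) | $k=o(n)$ |
| NSGA-III | $\ge4$ | none | $\Omega(n^{k+m/2})$ (Theorem 16) | $k\le n^{0.9}$ |
| both | $2$ | uniform | $n^{\Omega(k)}$ (Theorem 17) | $2\log n\le k\le n^{1/200}$ |
| GSEMO | $2$ | uniform | $n^{\Omega(k)}$ (Theorem 17) | $k\le n^{1/200}$ |

The reason lies in the shape of the Pareto front. Its main part is a grid of dimension $m/2$, with a valley along each side. Offspring rarely enter a corner of this grid from elsewhere, so the corners evolve almost like separate islands. For $m\ge4$, every valley borders at least two corners. Their individuals drift apart and become the complementary parents that crossover needs. For $m=2$, every valley borders just one corner, and the individuals near it are closely related.

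**Related work:** Jansen and Wegener (2002) showed that crossover solves the single-objective Jump function with about $4^k$ attempts once complementary parents exist. Their analysis and that of Kötzing et al. (2011) use a small crossover probability, so that neutral mutations can create such parents before crossover disturbs them. Dang et al. (2016) obtained complementary parents from explicit mechanisms, including an island model. Our upper bound uses both ideas. The new point is that the required isolation arises by itself in unmodified EMOAs with constant crossover probability.

The bi-objective benchmark is due to Doerr and Zheng (2021). Doerr and Qu (2023) proved a speedup through crossover for NSGA-II on it. Ren et al. (2024) obtained $O(\mu^24^k+\mu n\log n)$ evaluations by adding a rule that preserves large Hamming distances. Lv et al. (2026) analyzed further rules of this kind, and remarked that covering a wide front might already preserve some genotypic diversity. Our results show that the dimension of the front matters here.

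For many objectives, Wietheger and Doerr (2024) proved upper bounds without crossover which read $O(n^{k+m/2})$ in our setting. The closest work is by Opris (2026). It analyzes uniform crossover on $m$-OJZJ$_k$ for a variant of NSGA-III that selects up to half of the survivors uniformly at random. Its bound also covers growing $m$ and much larger populations. For constant $m$ and $p_c$ it amounts to $\mu^2\,O(n/k)^k$ evaluations, so $k$ remains in the exponent of $n$. That paper also proves a lower bound of $\Omega(n^k)$ evaluations without crossover for $m=4$ and leaves larger $m$ open.

Our lower bounds first show that the population spreads out, following Doerr et al. (2025) for GSEMO and Opris (2025) for NSGA-III. That additional objectives can help has been observed in other settings (Knowles et al., 2001; Brockhoff et al., 2009). There they provide new search directions. Here they depend on separate bits and carry no information about the valley to be crossed.

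## 2 Preliminaries

Let $[d]:=\{1,\dots,d\}$ and let $\log$ be the binary logarithm. We write $|x|_1$ and $|x|_0$ for the numbers of ones and zeros in $x$. We maximize $f:\{0,1\}^n\to\mathbb N_0^m$, whose largest value in any objective is $f_{\max}$. A point $x$ *weakly dominates* $y$ if $f(x)\ge f(y)$ in every component, and *dominates* $y$ if also $f(x)\neq f(y)$. It is *Pareto-optimal* if no point dominates it. The fitness vectors of these points form the *Pareto front*.

Both algorithms create children in *trials*. A trial chooses two parents independently and uniformly from the population.

- With probability $p_c$ it is a *crossover trial*. Then each child independently takes each bit from either parent with probability $1/2$.
- Otherwise it is a *mutation trial*. Then the $i$-th child is a copy of the $i$-th parent, which counts as its only parent.

In both cases, each bit of each child is then flipped independently with probability $1/n$.

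**GSEMO** starts with one uniformly random point. An iteration performs one trial and creates only the first child. Unless a member of the population dominates the child, the child is inserted and all members that it weakly dominates are removed.

**NSGA-III** starts with $\mu$ uniformly random points, where $\mu$ is even. A generation performs $\mu/2$ trials with two children each. The old members and the children are the *candidates*. They are sorted into layers by non-dominated sorting, and layers are accepted in order. In the layer that reaches or exceeds the size $\mu$, survivors are chosen one at a time:

1. Among the reference points that still have an unselected associated candidate, pick one with the fewest selected individuals.
2. Select its closest unselected candidate.

Ties in both choices are broken uniformly at random. Normalization, reference points and association are as in Opris et al. (2024), and equal fitness vectors are associated with the same reference point. As there, we use a threshold $\varepsilon_{\mathrm{nad}}\ge f_{\max}$ and $p\ge2m^{3/2}f_{\max}$ divisions. By their Lemma 3.3, non-dominated candidates with different fitness vectors then have different reference points. These are the two algorithms analyzed by Opris (2024).

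In a generation of NSGA-III, let $r_v$ be the number of non-dominated candidates with fitness vector $v$. For $\Lambda\in\mathbb N$, call the generation *$\Lambda$-balanced* if $\sum_v\min\{r_v,\Lambda\}\ge\mu$.

**Lemma 1.** *Let $p_c<1$ be constant, and let $\mu$ be polynomial in $n$ and at least the number of fitness vectors of $f$.*

1. *In both algorithms, every point created so far is weakly dominated by a member of the current population.*
2. *In a $\Lambda$-balanced generation, only non-dominated candidates survive, at most $\Lambda$ per fitness vector. Given their number, the survivors with a fixed vector are a uniformly random subset of its candidates.*
3. *If the population of NSGA-III covers at least $\mu/\Lambda$ vectors of the Pareto front, then with probability $1-o(1)$ one of the next $O(\Lambda\log n)$ generations is $\Lambda$-balanced.*

*Proof.* If there are fewer than $\mu$ non-dominated candidates, they all survive. Otherwise selection makes repeated passes through their fitness vectors and takes one random remaining candidate per vector and pass. This gives (2). It also gives (1), since the first pass is completed. For GSEMO, (1) is immediate.

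In a generation that is not $\Lambda$-balanced, each vector $v$ keeps at least $\min\{r_v,\Lambda\}$ individuals. A covered vector receives a copy of one of its individuals with probability $\Omega(1)$ per generation. By Chernoff and union bounds, with probability $1-o(1)$ this happens at least $\Lambda$ times to each vector in (3) within $O(\Lambda\log n)$ generations. If none of these generations is $\Lambda$-balanced, the next one is. ∎

### 2.1 Mathematical Tools

We use the standard Chernoff, Hoeffding and McDiarmid inequalities. In particular, a sum $X$ of independent indicator variables with $\mathrm E[X]\ge a\ge b$ satisfies $\Pr(X\le b)\le\exp(-(a-b)^2/(2a))$. A mutation flips at least $r$ bits with probability at most $1/r!$.

We also use two elementary facts, in which probabilities are conditional on the past. First, the expected number of steps in which an event occurs is the expected sum of its probabilities. Second, suppose we wait for one of two disjoint events $E$ and $F$, and the wait ends almost surely. If $F$ is always at most $\rho$ times as likely as $E$, then $E$ comes first with probability at least $1/(1+\rho)$.

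The next statement follows from the edge-isoperimetric inequality of Bollobás and Leader (1991).

**Lemma 2.** *If $X$ contains at most half of the vertices of the grid graph $[w]^d$, then at least $|X|^{1-1/d}$ edges leave $X$.*

## 3 The Many-Objective OneJumpZeroJump Function

Let $m$ be even, let $d:=m/2$ divide $n$, and let $\ell:=n/d$. We split $x=(x^1,\dots,x^d)$ into blocks of length $\ell$.

**Definition 3** (Zheng and Doerr, 2024). For $y\in\{0,1\}^\ell$ let
$$\mathrm{Jump}_k(y):=\begin{cases}k+|y|_1&\text{if }|y|_1\le\ell-k\text{ or }y=1^\ell,\\ \ell-|y|_1&\text{otherwise.}\end{cases}$$
The function $m$-OJZJ$_k$ has the objectives $f_{2j-1}(x)=\mathrm{Jump}_k(x^j)$ and $f_{2j}(x)=\mathrm{Jump}_k(\overline{x^j})$ for $j\in[d]$, where the bar denotes the bitwise complement.

**Standing assumptions.** The values $m$ and $p_c<1$ are constant, $2\le k\le\ell/4=n/(2m)$, and $n$ is sufficiently large. NSGA-III has the parameters from Section 2 and $(\ell+1)^d\le\mu=O(n^d)$. Hidden constants may depend on $m$, $p_c$ and the constant in the bound on $\mu$, but never on $k$.

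The *cell* of $x$ is $(|x^1|_1,\dots,|x^d|_1)$. Cells correspond bijectively to fitness vectors, and we measure their distances in the grid graph. A cell is *occupied* if it contains a member of the population. A block is *extreme* if it is $0^\ell$ or $1^\ell$, *inner* if it has between $k$ and $\ell-k$ ones, and a *gap block* otherwise. The *deficit* $D(x)$ is the sum of $k-\min\{|x^j|_0,|x^j|_1\}$ over all gap blocks.

**Lemma 4.** *Compare blocks by their two objectives.*

1. *An extreme or inner block is weakly dominated only by blocks with the same number of ones.*
2. *A gap block with $z<k$ zeros is weakly dominated exactly by the blocks whose number of zeros lies in $[z,\ell-k]\cup\{\ell\}$. The same holds with zeros and ones exchanged.*

*Hence $x$ is Pareto-optimal if and only if $D(x)=0$. If $y$ weakly dominates $x$, then $D(y)\le D(x)$.*

*Proof.* An extreme or inner block with $z$ zeros has the value $(k+\ell-z,k+z)$, whose sum is the maximum possible. A gap block with $z<k$ zeros has the value $(z,k+z)$, and one with $s<k$ ones has the value $(k+s,s)$. All claims follow by comparing these values. ∎

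To treat both algorithms together, we call one generation of NSGA-III, or $(\ell+1)^d$ consecutive iterations of GSEMO, a *round*. A round has $\Theta(n^d)$ trials, and the population always has size $O(n^d)$.

**Lemma 5.** *After a point $x$ has been created, it takes expected $O(k)$ rounds until a Pareto-optimal member weakly dominates $x$.*

*Proof.* Consider the smallest deficit of a member that weakly dominates $x$. It is less than $dk$, and it never increases by Lemmas 1 and 4. It decreases if such a member flips a single majority bit in a gap block. This has probability $\Omega(1)$ per round. ∎

The *pattern* $\sigma\in\{0,1,*\}^d$ of a Pareto-optimal point has $\sigma_j=b$ if $x^j=b^\ell$, and $\sigma_j=*$ if $x^j$ is inner. The cells with pattern $\sigma$ form the *face* $F_\sigma$. Let $\mathcal S$ be the set of patterns present in the population. This set never shrinks. Put $\lambda:=1$ for GSEMO and $\lambda:=\lceil\mu/(\ell-2k+1)^d\rceil=O(1)$ for NSGA-III.

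**Definition 6.** A population is *settled* if

- (S1) all cells of $F_\sigma$ are occupied for every $\sigma\in\mathcal S$,
- (S2) $\mathcal S$ is closed under replacing entries by $*$, and
- (S3) all members are Pareto-optimal and each cell has at most $\lambda$ members.

A child of a settled population is a *breakthrough* if no member weakly dominates it.

A settled population occupies all of $F_{*\dots*}$, so it has size $\Theta(n^d)$.

**Lemma 7.** *Let $p_c>0$. From any population, a settled one is reached in expected $O(n^d+n^2)$ rounds.*

*Proof.* The set $\mathcal S$ grows at most $3^d$ times. So it suffices to bound the time until $\mathcal S$ grows or the population is settled. By Lemma 5 we may assume $\mathcal S\ne\emptyset$.

(S1): Fix a cell of $F_\sigma$ with $\sigma\in\mathcal S$. Its distance to the nearest occupied cell of $F_\sigma$ is at most $n$ and never increases. One-bit mutations decrease it with probability $\Omega(1/n)$ per round. Chernoff and union bounds, with repetition in case of failure, give (S1) after expected $O(n^2)$ rounds.

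(S2): Suppose that $\sigma\in\mathcal S$ has, say, $\sigma_j=1$, and that the pattern with $*$ in this place is missing. Flip one bit of block $j$ in a member of $F_\sigma$, which has probability $\Omega(1)$ per round, and apply Lemma 5. By Lemma 4, the resulting pattern $\sigma'$ agrees with $\sigma$ outside $j$ and has $\sigma'_j\in\{0,*\}$.

If $\mathcal S$ has not grown, then $\sigma'_j=0$ and both $F_\sigma$ and $F_{\sigma'}$ are fully occupied. In each of them take the cell with $\lfloor\ell/2\rfloor$ ones in every inner block. By Hoeffding's inequality, a crossover trial on these cells yields the missing pattern with probability $\Omega(1)$. This takes expected $O(n^d)$ rounds.

(S3): Suppose that (S1) and (S2) hold. For NSGA-III, wait for a $\lambda$-balanced generation, which takes expected $O(\log n)$ rounds by Lemma 1(3). Now, in both algorithms, each cell has at most $\lambda$ members and no member dominates another. If some member is not Pareto-optimal, then by (S1) no point with a pattern in $\mathcal S$ weakly dominates it. In this case Lemma 5 makes $\mathcal S$ grow. ∎

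**Lemma 8.** *Until a breakthrough occurs, a settled population stays settled and occupies the same cells. After a breakthrough, $\mathcal S$ grows within expected $O(k)$ rounds.*

*Proof.* Any other child is dominated or lies in an occupied cell. For NSGA-III, the old members alone make the generation $\lambda$-balanced. The second statement follows from Lemma 5 and (S1). ∎

The next lemma lets us prescribe what happens in a few cells for one round.

**Lemma 9.** *Suppose that the population stays settled, if necessary because breakthroughs are discarded. Let $\mathcal C$ be a set of occupied cells such that, in every state, a given child falls into $\mathcal C$ with probability $O(n^{-d})$. At the start of a round, fix a member $x$ of a cell in $\mathcal C$. Fix also a set of mutations of total probability $\alpha$, all of which turn $x$ into a point of the same cell $c\in\mathcal C$. Call a child prescribed if it arises from $x$ in a mutation trial by one of these mutations.*

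1. *With probability $\Omega(\alpha)$, exactly one child of the round falls into $\mathcal C$, and it is prescribed and survives.*
2. *With probability $\Omega(\alpha^\lambda)$, only prescribed children fall into $\mathcal C$, and after the round $c$ contains only such children.*

*Proof.* Let $j=1$ for (1) and $j=\lambda$ for (2). While $x$ is present, a trial creates one prescribed child and no other child in $\mathcal C$ with probability $\Omega(\alpha n^{-d})$. Any trial creates no child in $\mathcal C$ with probability $1-O(n^{-d})$.

In NSGA-III, $x$ is present for the entire round. In GSEMO we have $j=1$, and $x$ is present until a child falls into its cell. Summing over all choices of $j$ trials, with probability $\Omega(\alpha^j)$ exactly $j$ children fall into $\mathcal C$, all prescribed.

For GSEMO we are done. In NSGA-III, $c$ then has at most $2\lambda$ candidates and keeps a uniformly random subset of some size in $[\lambda]$. The required selection has probability $\Omega(1)$. ∎

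## 4 Runtime Analysis of GSEMO and NSGA-III with Uniform Crossover

**Theorem 10.** *Let $m\ge4$ and $p_c\in(0,1)$. Under the standing assumptions, there is a constant $C$ such that GSEMO and NSGA-III cover the Pareto front of $m$-OJZJ$_k$ in expected*
$$O\!\left(4^k\,(n/k)^{Ck^2/n}\,n^m\right)$$
*evaluations. This is always $2^{O(k)}n^m$. It is $O((4+o(1))^kn^m)$ for $k=o(n)$ and $O(4^kn^m)$ for $k=O(\sqrt{n/\log n})$.*

*Proof.* A settled population with all $3^d$ patterns covers the front. By Lemmas 7 and 8, it suffices to show that any other settled population produces a breakthrough in expected $O(4^k(n/k)^{Ck^2/n}n^d)$ rounds. To bound this time we may discard breakthroughs, so that the population stays settled.

Choose $\sigma\notin\mathcal S$ with the fewest entries other than $*$. By (S2) and Lemma 4(1), every child that has the extreme blocks specified by $\sigma$ is a breakthrough.

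**Case 1:** There are $i\ne j$ with $\sigma_i\neq*$ and $\sigma_j\ne*$.

Replacing $\sigma_i$ by $*$ gives a pattern in $\mathcal S$. In its face, take a cell in which exactly $k$ bits of block $i$ differ from $\sigma_i$. Take a second cell in the same way for $j$. Crossover of members of these cells produces all extreme blocks of $\sigma$ with probability $4^{-k}$, and no bit is flipped afterwards with probability at least $1/4$. A breakthrough thus has probability $\Omega(4^{-k}n^{-2d})$ per trial and takes expected $O(4^kn^d)$ rounds.

**Case 2:** Exactly one entry of $\sigma$ differs from $*$.

By symmetry let $\sigma=(1,*,\dots,*)$. Then no member has the first block $1^\ell$.

For $b\in\{0,1\}$, the *$b$-defects* of a point are the positions where it differs from $1^\ell b^{n-\ell}$. In block 1 these are its zeros. Choose an inclusion-maximal $J_b\subseteq\{2,\dots,d\}$ such that the pattern with $b$ on $J_b$ and $*$ elsewhere lies in $\mathcal S$.

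The *corner* $A_b$ is the cell with no $b$-defects in the blocks of $J_b$ and $k$ in each other block. Its *neighbors* are the cells with one more $b$-defect in one block outside $J_b$. Let $\mathcal C_b$ consist of $A_b$ and its neighbors, and let $\mathcal C:=\mathcal C_0\cup\mathcal C_1$. All these cells are occupied. The sets $\mathcal C_0$ and $\mathcal C_1$ are disjoint because they differ in block 2. This is where $m\ge4$ is essential.

**Claim 11.** *Consider a child in $\mathcal C_b$ created in a mutation trial.*

1. *If no $b$-defect of its parent was flipped, the child is a copy of its parent or arises from a member of $A_b$ by adding one $b$-defect.*
2. *If the child lies in $A_b$ and exactly one $b$-defect was flipped, its parent lies in $\mathcal C_b$.*

*Proof of Claim.* In both cases, the parent has no more $b$-defects than $A_b$ in any block, apart from at most one additional defect in a single block. The parent is Pareto-optimal and $k\ge2$. So it has no defects in the blocks of $J_b$, and $0$, $k$ or $k+1$ defects in each other block. The value $0$ is impossible in block 1, and elsewhere it would contradict the maximality of $J_b$. Hence the parent lies in $\mathcal C_b$, and both statements follow. ∎

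We give each child in $\mathcal C_b$ a *cost*. If it comes from a crossover trial, its cost is $2$. Otherwise its cost is the number of flipped positions that are *sensitive*. A position is sensitive if it is a $b$-defect of the parent, or if it lies in block 1 and some current member of $A_{1-b}$ has a zero there. Children outside $\mathcal C$ have cost $0$. The cost of a round is the sum over its children.

**Claim 12.** *For $j\in\{0,1,2\}$, in every state, a given child falls into $\mathcal C$ and has cost at least $j$ with probability $O((k/n)^jn^{-d})$. Consequently, a round has cost at least $j$ with probability $O((k/n)^j)$.*

*Proof of Claim.* Fix $c\in\mathcal C_b$ and first consider a mutation trial. At most $\lambda(2r+1)^d$ members have distance $r$ from $c$. Each is chosen with probability $O(n^{-d})$ and has $O(k(r+1))$ sensitive positions. It must flip at least $r$ bits in total, and at least $j$ sensitive ones. The probability is therefore
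$$O(n^{-d})\sum_{r\ge0}(2r+1)^d\left(\frac{k(r+1)}n\right)^j\frac1{\max\{r-j,0\}!}=O\!\left((k/n)^jn^{-d}\right).$$

Now consider a crossover trial. Given the parents, the bits of the child are independent, and it needs at most $k+1$ defects in each block. Suppose the parents have $s,s'\in\{0\}\cup[k,\ell]$ defects in some block, and put $u:=s+s'-2k$. The expected number of defects of the child in this block is at least $k+u/2-1$. For $u\ge4$, it has at most $k+1$ with probability at most $\exp(-(u-4)^2/(8k+4u))$.

There are $O(k)$ pairs $(s,s')$ with $u<4$, and at most $u+3$ pairs for each $u\ge4$. The sum of the probability bounds over all pairs $(s,s')$ is thus at most
$$O(k)+\sum_{u\ge4}(u+3)\exp\left(-\frac{(u-4)^2}{8k+4u}\right)=O(k).$$
Multiplying over the blocks, the sum over all pairs of members is $\lambda^2\,O(k)^d$. Each pair is chosen with probability $O(n^{-2d})$. As $d\ge2$, the total is $O((k/n)^2n^{-d})$.

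The statement on rounds follows by a union bound over single children and over pairs of children of cost $1$. Here we use that the two children of a mutation trial are independent. ∎

Call the population *clean* if the following holds for both $b$. All members of $A_b$ equal one string $x_b$, and each member of a neighbor of $A_b$ arises from $x_b$ by flipping one position that is not sensitive. The *overlap* $q\le k$ of a clean population is the number of common zeros of $x_0$ and $x_1$ in block 1. By Claim 11(1), children of cost $0$ keep the population clean and do not change $x_0$ or $x_1$.

By Claim 12, Lemma 9 applies to $\mathcal C$. From any state, use Lemma 9(2) with $\alpha=\Omega(1)$ once for each cell of $\mathcal C$:

1. Fill $A_1$ with copies of any chosen member.
2. Do the same for $A_0$.
3. Fill each neighbor with one-bit mutants from its corner, using the at least $\ell-2k\ge\ell/2$ positions of the relevant block that are not sensitive.

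This *cleaning sequence* has probability $\Omega(1)$ and cost $0$. It takes at most $2d+2$ rounds and ends in a clean population.

An *epoch* starts with a clean population and lasts until the first round that again ends with a clean population. By the cleaning sequence, the first epoch starts after expected $O(1)$ rounds. Likewise, the expected remaining length of an epoch is always $O(1)$.

**Claim 13.** *There are constants $\beta\ge1\ge\gamma>0$ such that the following holds for an epoch that starts with overlap $q$.*

1. *The overlap increases with probability at most $\beta k^2/n^2$.*
2. *The overlap decreases with probability at least $\gamma q/n$.*
3. *If $q=0$, a breakthrough occurs with probability $\Omega(4^{-k}n^{-d})$.*

*Proof of Claim.* (1): If the first round has cost $0$, the epoch ends with it. A total cost of at least $2$ therefore requires cost at least $2$ in the first round, or cost $1$ in the first round and positive cost in one of the expected $O(1)$ further rounds. By Claim 12, this has probability $O(k^2/n^2)$.

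It remains to show that total cost $1$ cannot increase the overlap. Let $z\in\mathcal C_b$ be the only child of positive cost. It is created in a mutation trial while the population is still clean. By Claim 11(1), all other children in the two corners are copies of their parents. So the corners end with $x_0$ and $x_1$, except that $z$ may replace $x_b$ if $z\in A_b$.

In that case $z$ is not a copy, so by Claim 11(1) its one sensitive flip is a defect. By Claim 11(2) its parent lies in $\mathcal C_b$, and hence shares exactly $q$ zeros with $x_{1-b}$ in block 1. A new common zero would require a second sensitive flip. Thus $z$ shares at most $q$ zeros with $x_{1-b}$ in block 1.

(2): Consider the mutations of $x_1$ that flip exactly two bits, namely a common zero and a common one of $x_0$ and $x_1$ in block 1. Their total probability is at least $q(\ell-2k)/(en^2)=\Omega(q/n)$. Apply Lemma 9(1), followed by the cleaning sequence with the new child as the chosen member of $A_1$. The epoch then ends with overlap $q-1$.

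(3): While $x_0$ and $x_1$ are present, a trial crosses them and creates the first block $1^\ell$ with probability $\Omega(4^{-k}n^{-2d})$. Each trial puts a child into $\mathcal C$ only with probability $O(n^{-d})$. Summing over the $\Theta(n^d)$ trials of the first round gives the claim. ∎

We complete Case 2 in two phases. Put
$$\kappa:=\frac{\beta k^2}{\gamma n},\qquad H_k:=\sum_{q=1}^k\frac1q,\qquad\Gamma:=\prod_{q=1}^k\left(1+\frac\kappa q\right)\ge1+\kappa H_k.$$

**Phase 1:** Reach overlap $0$.

From overlap $q\ge1$, the next change takes expected at most $n/(\gamma q)$ epochs. It is a decrease with probability at least $1/(1+\kappa/q)$. So overlap $0$ or an increase is reached in expected at most $nH_k/\gamma$ epochs, and the former comes first with probability at least $1/\Gamma$. From any overlap, this phase therefore takes expected at most $L:=nH_k\Gamma/\gamma$ epochs.

**Phase 2:** Create a breakthrough.

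By Claim 13(3), an expected number of $O(4^kn^d)$ epochs starting with overlap $0$ suffices. Each of them sends us back to Phase 1 with probability at most $\beta k^2/n^2$. The expected total number of epochs is at most
$$L+O(4^kn^d)\left(1+\frac{\beta k^2}{n^2}L\right)=L+O(4^kn^d)(1+\kappa H_k\Gamma)=O(4^kn^d\,\Gamma^2).$$
The expected number of rounds has the same order. Finally, since $k/\kappa\le n/k$ and $n/k\ge8$,
$$\ln\Gamma\le\int_0^k\ln\left(1+\frac\kappa t\right)dt\le\kappa+\kappa\ln\left(1+\frac k\kappa\right)=O\!\left(\frac{k^2}n\ln\frac nk\right).$$
This proves the main bound. The special cases follow because $(k/n)\ln(n/k)$ is bounded, tends to $0$ for $k=o(n)$, and is $O(1/k)$ for $k=O(\sqrt{n/\log n})$. ∎

## 5 Lower Bounds With and Without Crossover for Many Objectives

Let $T$ be the number of evaluations until $1^n$ is created. This point is needed to cover the front. With many objectives, points with gap blocks can be non-dominated for a while, and we must rule out that they provide a shortcut. Call $x\ne1^n$ *critical* if each of its blocks has fewer than $k$ zeros.

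**Lemma 14.** *Consider either algorithm before $1^n$ is created.*

1. *Suppose each cell of the population $P$ has at most $\Lambda$ members. Then a given child equals $1^n$ with probability*
$$O\!\left(\frac{\Lambda}{n|P|}+\frac{p_c\Lambda^2}{|P|^2}\right),\quad\text{and with probability}\quad O\!\left(\frac{\Lambda}{n^k|P|}+\frac{p_c\Lambda^2}{4^k|P|^2}\right)\text{ if no member is critical.}$$
2. *There is an integer potential $0\le G=O(k)$ that never increases and has the following property. If some member is critical and no member dominates another, then there is a member whose mutation decreases $G$ with probability $\Omega(1)$.*

*Proof.* (1): Mutation turns $x$ into $1^n$ with probability at most $n^{-|x|_0}$. In a crossover trial on $x$ and $y$, a zero of exactly one parent becomes a one with probability $1/2$, and a common zero with probability $1/n\le1/4$. So the child is $1^n$ with probability at most $2^{-|x|_0-|y|_0}$.

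For $\theta\le1/2$, summing geometric series over the blocks gives $\sum_{x\in P}\theta^{|x|_0}=O(\Lambda\theta)$. If every member has a block with at least $k$ zeros, the sum is $O(\Lambda\theta^k)$. Apply this with $\theta=1/n$ and $\theta=1/2$.

(2): For $J\subsetneq[d]$, let $K_J$ contain the points whose blocks in $J$ equal $1^\ell$ and whose other blocks have a number of zeros in $[1,\ell-k]\cup\{\ell\}$. By Lemma 4, a point that weakly dominates a point of $K_J$ also lies in $K_J$. So
$$G_J:=\min\big(\{dk\}\cup\{D(x)\mid x\in P\cap K_J\}\big)$$
never increases. Let $G:=\sum_JG_J$.

A critical member lies in some $K_J$, and every point of $K_J$ with deficit $0$ dominates it. Hence $0<G_J<dk$. Take a member that attains $G_J$. Flipping a single one in one of its gap blocks decreases $G_J$. ∎

Let $Q$ be the cube of cells whose coordinates all lie in $[\ell/4,3\ell/4]$. These $\Theta(n^d)$ cells are Pareto-optimal. Within $Q$, a mutation moves to any given adjacent cell with probability $\Omega(1)$. With probability $1-o(1)$, all blocks of all initial points have $\ell/2\pm n^{2/3}$ ones, and we assume this below.

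### 5.1 Analysis of GSEMO

**Theorem 15.** *Let $m\ge4$, $p_c\in[0,1)$ and $k=o(n)$. Under the standing assumptions, GSEMO satisfies, uniformly in $t$,*
$$\Pr(T\le t)\le o(1)+O\!\left(t\,\big(n^{-k-m/2}+p_c4^{-k}n^{-m}\big)\right).$$
*In particular, $\mathrm E[T]=\Omega(n^{k+m/2})$ if $p_c=0$, and $\mathrm E[T]=\Omega(4^kn^m)$ if $k\ge m/2$.*

*Proof.* Let $P_t$ be the population in iteration $t$. We use Lemma 14 with $\Lambda=1$. While a critical member exists, $G$ decreases with probability $\Omega(1/|P_t|)$. Hence
$$\mathrm E\Big[\sum_{t<T:\ P_t\text{ has a critical member}}1/|P_t|\Big]=O(k).\tag{1}$$
Let $s_t\le|P_t|$ be the number of occupied cells in $Q$. If $s_t=s\le|Q|/2$, then by Lemma 2 it increases with probability $\Omega(s^{1-1/d}/|P_t|)$. Hence
$$\mathrm E\Big[\sum_{t:\ s_t=s}1/|P_t|\Big]=O(s^{-1+1/d}).\tag{2}$$

**Phase 1:** $s_t<n^{1/10}$.

With probability $1-o(1)$, the first $n^{1/4}$ iterations flip at most $n^{1/3}$ bits in total. All points then agree with the initial point in all other positions, so they lie in $Q$. While all points lie in $Q$, we have $s_t=|P_t|$, and $s_t$ increases with probability $\Omega(s_t^{-1/2})$. By Markov's inequality, with probability $1-o(1)$ the phase ends within these iterations, and thus before time $T$.

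**Phase 2:** $n^{1/10}\le s_t\le|Q|/2$.

By Lemma 14(1) and equations (1) and (2), the probability of creating $1^n$ in this phase is at most
$$O(k/n)+O(n^{-k})\sum_{s\le|Q|}s^{-1+1/d}+O(1)\sum_{s\ge n^{1/10}}s^{-2+1/d}.$$
The second term is $O(n^{1-k})$, and the third is $o(1)$ because $d\ge2$. So the total is $o(1)$.

**Phase 3:** $s_t>|Q|/2$.

Now $|P_t|=\Omega(n^d)$. By (1), all iterations with a critical member together create $1^n$ with probability $O(k/n)=o(1)$. Every other iteration does so with probability $O(n^{-k-d}+p_c4^{-k}n^{-2d})$.

This proves the tail bound. For $k\ge d$ we have $n^{-k-d}=O(4^{-k}n^{-2d})$, which gives the last statement. ∎

By Theorems 10 and 15, GSEMO with crossover has expected runtime $\Theta(4^kn^m)$ for constant $m\ge4$ and $m/2\le k=O(\sqrt{n/\log n})$.

### 5.2 Analysis of NSGA-III

**Theorem 16.** *Let $m\ge4$, $p_c=0$ and $k\le n^{0.9}$. Under the standing assumptions, NSGA-III satisfies $\mathrm E[T]=\Omega(n^{k+m/2})$.*

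*Proof.* We first show that balance persists. Suppose that at least $K\ge n^d/\log^{3d}n$ Pareto-optimal cells are occupied. Let $\Lambda:=\lceil\mu/K\rceil$, and suppose that each cell has at most $2\Lambda$ members.

Only $O(kn^{d-1})$ cells are not Pareto-optimal, so they contain $g=o(K)$ members. At least $K/2$ occupied Pareto-optimal cells have fewer than $2\Lambda$ members, and each receives a copy with probability $\Omega(1)$. By McDiarmid's inequality, at least $g$ of them do, except with probability $\exp(-\Omega(K^2/\mu))\le\exp(-n^{3/2})$. Then the generation is $2\Lambda$-balanced. By a union bound, with probability $1-o(1)$ this continues for $n^k$ generations.

**Phase 1:** The first $n/\log^2n$ generations.

With probability $1-o(1)$, no mutation in this phase flips more than $\log n$ bits, so all points lie in $Q$. A cell of $Q$ at distance $r$ from an occupied cell of $Q$ becomes occupied within $O(r+\log n)$ generations with probability $1-n^{-d-1}$. Thus, with probability $1-o(1)$, a cube of side length $\lceil n/\log^3n\rceil$ is occupied after $O(n/\log^3n)$ generations.

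Now apply Lemma 1(3) and the persistence shown above. With probability $1-o(1)$, all generations from some time in this phase up to generation $n^k$ are $\Lambda_1$-balanced, where $\Lambda_1=O(\log^{3d}n)$.

**Phase 2:** The remaining generations up to $n^k$.

With probability $1-o(1)$, all of $Q$ is occupied after $O(n)$ generations. By the same argument, after $O(n)$ generations all further ones are $O(1)$-balanced.

Stop the process if any of these balance properties fails. After a balanced generation no member dominates another. So by Lemma 14(2), the expected number of generations with a critical member is $O(k)$. By Lemma 14(1), $1^n$ is created within $t\le n^k$ generations with probability at most
$$o(1)+O(k\Lambda_1/n)+O(\Lambda_1n^{1-k})+O(tn^{-k})=o(1)+O(tn^{-k}).$$
Hence $\Omega(n^k)$ generations are needed in expectation, each with $\mu=\Theta(n^d)$ evaluations. ∎

## 6 Difficulty of GSEMO and NSGA-III with Crossover for Two Objectives

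For $m=2$, we show that the members close to the valley regularly share $k$ zeros. Crossover could remove these zeros by importing bits from distant members. However, a point that inherits much from distant members also inherits many of their zeros.

**Theorem 17.** *Let $m=2$, $p_c\in(0,1)$ and $k\le n^{1/200}$, and let the standing assumptions hold.*

1. *If $k\ge2\log n$, then both algorithms satisfy $T\ge n^{k/100}$ with probability $1-o(1)$.*
2. *For every $k\ge2$ in this range, GSEMO needs expected $n^{\Omega(k)}$ evaluations to cover the Pareto front.*

*Proof.* The *level* of $x$ is $|x|_0$. With probability $1-o(1)$ all initial points are inner. Inner points dominate all gap points, so all members are then Pareto-optimal forever.

**Phase 1:** Reach a settled population without creating $1^n$.

Let $k\ge2\log n$. Before time $T$ all parents have level at least $k$, so each child equals $1^n$ with probability at most $4^{-k}\le n^{-4}$. By Lemma 7, settling takes expected $O(n^3)$ evaluations. Hence the phase succeeds with probability $1-o(1)$.

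Now consider GSEMO with arbitrary $k$. Given the parents, a child has independent bits, at least $k$ of which are zero with probability at least $1/2$. So level $k$ is at least as likely as level $0$, and it is reached first with probability at least $1/2$.

Suppose that afterwards $v\ge1$ inner levels are empty, so that $|P|\ge n-2k+1-v$. The member just below the lowest of them has at least $v$ ones. Hence $v$ decreases with probability $\Omega(v/(n|P|))$. By Lemma 14(1), creating $1^n$ is at most
$$\rho_v=O\!\left(\frac{n^{1-k}}v+\frac{4^{-k}n}{v(n-2k+1-v)}\right)$$
times as likely. Since $\sum_{v=1}^{n-2k}\rho_v=o(1)+O(4^{-k}\log n)$, the phase succeeds with probability $\Omega(n^{-C'4^{-k}})$ for a constant $C'$.

**Phase 2:** Wait for $1^n$.

From now on we discard $1^n$ when it is created, which does not affect $T$. The population then stays settled, also when $0^n$ enters.

Let $N:=\lfloor n^{1/4}\rfloor$. A point is *low* if its level is at most $N$, and *near* if its level is at most $4N$. A trial is *special* if it crosses two near parents, or if it is a mutation trial that flips a zero of a near parent. There are $O(N)$ near members, so a trial is special with probability $O(N^2/n^2)$.

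If a child has a parent that is not near, it inherits each of more than $4N$ zeros independently with probability at least $1/2$. It is therefore low with probability at most $e^{-N/2}$.

Call the population *aligned* if all low members have $k$ zeros in common.

**Claim 18.** *There is $W=O(Nk\log n)$ such that, from any state, with probability at least $1-n^{-k}$ one of the next $W$ rounds ends with an aligned population.*

*Proof of Claim.* Call a round *regular* if it has no special trial and all its low children have only near parents. A round is regular with probability $1-O(N^2/n)$. In a regular round, each low child arises from a low parent in a mutation trial that flips no zero.

Let $h\in[k,N]$ be the largest level such that the members of levels $k,\dots,h$ have $k$ common zeros. Put $h:=k-1$ if there is none. Regular rounds do not decrease $h$.

A child falls into a given low level with probability at most $O(1/n)\sum_{r\ge0}1/r!+O(N^2/n^2)+e^{-N/2}=O(1/n)$. So Lemma 9(2) applies to any one or two low levels. If $h=k-1$, use it to fill level $k$ with copies of one member. If $k\le h<N$, use it to fill level $h+1$ with one-bit mutants of a member of level $h$. In either case, with probability $\Omega(1)$ the round is regular and $h$ increases.

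Since $N^3/n=o(1)$, we reach $h=N$ within $O(N)$ rounds with probability at least $1/2$. Repeat this $\lceil k\log n\rceil$ times. ∎

**Claim 19.** *From an aligned population, $1^n$ is created within $W$ rounds with probability at most $n^{-k/80}$.*

*Proof of Claim.* Let $R$ be the set of the $k$ common zeros. Call a child *local* if all its parents are near. Let $U\subseteq R$ contain the positions flipped by mutation in some local child during these rounds. We first exclude three events.

(B1) *Some child that is not local is low, or some local child has a level more than $N^{2/3}$ below the average level of its parents.* For a local child, apply Hoeffding's inequality to the at most $8N$ positions where a parent has a zero. A union bound over all children gives probability $O(nW)\exp(-\Omega(N^{1/3}))\le n^{-k}$.

(B2) *There are at least $k$ special trials.* This has probability at most $(O(WN^2/n))^k\le n^{-k/5}$.

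(B3) *$|U|\ge k/2$.* Each trial creates a local child with probability $O(N/n)$. By a Chernoff bound, there are at most $n^{0.51}$ local children, except with probability $n^{-k}$. Their mutations can be drawn independently in advance. So (B3) has probability at most $n^{-k}+2^k(n^{-0.49})^{k/2}\le n^{-k/5}$.

We now give every point a label.

- The low members at the start are *native*.
- The other members at the start, and all children that are not local, are *foreign*.
- A local child from a mutation trial inherits the label of its parent.
- The $i$-th local child from a crossover trial gets the label $i$.

Unless (B2) occurs, only numbers $i\le2k$ are used. Let $S_i$ be the set of positions that the $i$-th of these children takes from its first parent. The sets $S_1,\dots,S_{2k}$ are independent and uniform, and we draw them in advance.

A *pedigree* assigns to each $i\in[2k]$ an ordered pair $(a,b)$ of labels from $\{\text{native},\text{foreign},1,\dots,i-1\}$. There are at most $(2k+2)^{4k}$ pedigrees. For each pedigree, put $(\theta,X):=(0,\emptyset)$ for the label native and $(\theta,X):=(1,R)$ for the label foreign, and define
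$$\theta_i:=\frac{\theta_a+\theta_b}2,\qquad X_i:=(X_a\cap S_i)\cup(X_b\setminus S_i).$$
For a fixed pedigree, each position of $R$ lies in $X_i$ independently with probability $\theta_i$. The pedigree of the actual run depends on the sets $S_i$, so we take a union bound over all pedigrees.

(B4) *Some pedigree has an $i$ with $\theta_i\le kN^{-1/3}$ and $|X_i|\ge k/2$.* This has probability at most
$$2k\,(2k+2)^{4k}\,2^k\,(kN^{-1/3})^{k/2}\le\big(O(k^5N^{-1/6})\big)^k\le\big(O(n^{-1/60})\big)^k.$$

Together, the four events have probability at most $n^{-k/80}$. Suppose that none occurs. Take the pedigree given by the labels of the actual parents, completed arbitrarily. By induction over time, every point with label $a$ has two properties.

- It has zeros in all positions of $R\setminus(X_a\cup U)$.
- Its level is at least $\theta_aN-sN^{2/3}$, where $s<k$ is the number of special trials up to its creation.

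The first property follows from the definitions. For the second, members that are foreign at the start and children that are not local have levels above $N$. A local child of a special trial loses at most $N^{2/3}$ against the average of its parents. Any other local child has at least the level of its parent.

Suppose $1^n$ were created with label $a$. The two properties would give $|X_a|>k/2$ and $\theta_a\le kN^{-1/3}<1$. Then $a$ is neither native nor foreign, and (B4) occurs, a contradiction. ∎

By Lemma 14(1), a child of a settled population equals $1^n$ with probability $O(n^{-2})$. So by Claim 18, an aligned population is reached before time $T$ with probability $1-n^{-k}-O(W/n)=1-o(1)$.

From an aligned population, both claims show that a later round again ends aligned before time $T$, with probability at least $1-2n^{-k/80}$. With probability $1-o(1)$, this happens $\lceil n^{k/100}\rceil$ times in a row. This proves (1).

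For GSEMO we obtain $\mathrm E[T]=\Omega(n^{k/100-C'4^{-k}})$, which is $n^{\Omega(k)}$ once $k$ exceeds a suitable constant. For smaller $k$, statement (2) holds because the front has $n-2k+3$ vectors. ∎

## 7 Conclusions

For a constant even number $m\ge4$ of objectives and constant crossover probability, GSEMO and NSGA-III with a suitable population of size $\Theta(n^{m/2})$ solve $m$-OJZJ$_k$ in expected $2^{O(k)}n^m$ evaluations for all $2\le k\le n/(2m)$. Our lower bounds show that no bound of the form $2^{O(k)}\mathrm{poly}(n)$ holds without crossover, or with only two objectives. The additional objectives create separate corners of the front, and these supply the genotypic diversity that other analyses obtain from explicit mechanisms or from rare crossover.

Several questions remain open. We proved the matching bound $\Omega(4^kn^m)$ only for GSEMO. The constants in Theorem 17 are not optimized, and the exact exponent for two objectives is not determined here. We also did not treat a growing number of objectives, or populations much larger than the front, where diversity may arise within a single cell.
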